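# The price of a prior that ignores the noise level in Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive priors for the Gaussian sequence space model are often allowed to change with the noise level. We study what is lost when they are not. The yardstick is the smallest squared radius within which a posterior can concentrate uniformly over an ellipsoid, when the prior may depend on both the ellipsoid and the noise level. In the direct model and under polynomial ill-posedness, one noise-dependent family attains this radius asymptotically on all ellipsoids, and one fixed prior attains $8/7$ times this radius. In the direct model, $8/7$ is best possible: for every fixed prior, any smaller factor fails on some ellipsoid. Again in the direct model, fixed priors lose a factor bounded away from one on each single Sobolev ellipsoid, even if its smoothness and radius are known. Relative to the coarser oracle rate of Johannes, Simoni and Schenk nothing is lost: for parameters with infinite support, the best constant in the upper concentration bound is $3$ for both kinds of prior.

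*Keywords:* Bayesian nonparametrics, posterior concentration, lower bounds, sharp constants, sample-size-free priors, adaptation.

## 1 Introduction

A prior that describes beliefs about a signal should not depend on how precisely the signal will be measured. Many priors with optimal frequentist behaviour nevertheless do. We ask whether this dependence can be removed in the indirect Gaussian sequence space model

$$Y_j=\lambda_j\theta^\circ_j+\sqrt\varepsilon\,\xi_j,\qquad j\in\mathbb N. \tag{1.1}$$

Here $\theta^\circ\in\ell_2$ is unknown, the $\xi_j$ are independent standard normal, and $\lambda$ and $0<\varepsilon<1$ are known. The model is *direct* if $\lambda\equiv1$.

Johannes, Simoni and Schenk [2015, 2016] construct a hierarchical sieve prior under which the squared distance of a posterior draw $\vartheta$ from $\theta^\circ$ lies between $K^{-1}\Phi^\circ_\varepsilon$ and $K\Phi^\circ_\varepsilon$ with probability tending to one. The rate $\Phi_\varepsilon^\circ$ is the oracle rate of projection estimators. Their result needs a bias-variance balance and a growth condition on the oracle dimension, and $K$ depends on $\theta^\circ$. They also obtain minimax rates over ellipsoids. Their prior depends on $\varepsilon$, as do the rate-exact priors of Hoffmann, Rousseau and Schmidt-Hieber [2015] and Yano and Komaki [2016]. Belitser [2017] obtains oracle rates throughout $\ell_2$ with an empirical Bayes posterior.

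Call a prior *fixed* if it does not depend on $\varepsilon$. In the direct model, fixed priors lose nothing in rate. Zhao [2000] gave one whose Bayes estimator is rate optimal for known smoothness. Gao and Zhou [2016], the work closest to ours, gave one whose posterior adapts to all Sobolev ellipsoids without a logarithmic factor. Known lower bounds for posteriors include those for given Gaussian priors (Castillo [2008]) and those on the posterior mass outside a ball (Hoffmann et al. [2015]). Sharp contraction constants have been studied for sparse means by Song [2020]. We know of no earlier result separating fixed from noise-dependent priors for $\ell_2$-concentration over ellipsoids.

Our main results give such a separation. The table shows, for the direct model, the infimum of the constants $c$ such that the posterior can concentrate within $c$ times a benchmark. The benchmark $\Psi^\star_\varepsilon$ is defined in Section 2.

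| Requirement | Noise-dependent priors | Fixed priors |
|---|---|---|
| $c\,\Phi^\circ_\varepsilon$ at every $\theta^\circ$ with infinite support | $3$ | $3$ |
| $c\,\Psi^\star_\varepsilon$ uniformly on each ellipsoid, with one prior or family for all | $1$ | $8/7$ |
| $c\,\Psi^\star_\varepsilon$ uniformly on one known Sobolev ellipsoid | $1$ | in $(1,8/7]$ |

The first row, the noise-dependent column and the upper bound $8/7$ are also proved under polynomial ill-posedness. The two lower bounds specific to fixed priors are proved in the direct model only. They place no restriction on the prior.

The number $8/7$ arises as follows. Take $m$ coordinates in which signal and noise have the same size. A Gaussian posterior with mean $wY$ produces draws at squared distance about $m\varepsilon(1-w+2w^2)$ from the truth. Both $w=0$ and the correctly specified value $w=1/2$ give $m\varepsilon$, whereas $w=1/4$ gives $\frac78m\varepsilon$. We show that if a fixed prior does better than $m\varepsilon$, its expected log marginal likelihood grows linearly in $\log(1/\varepsilon)$. That quantity is at most $m/2$, so the gain cannot persist.

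Several tools are borrowed. The benchmark $\Psi^\star_\varepsilon$ is obtained by the saddle point argument of Pinsker [1980], combined with identities of Brown [1971] and Stein [1981]. Differentiating a marginal likelihood in the noise level follows George, Liang and Xu [2006] and Verdú [2010]. Our priors combine slowly growing blocks (Efromovich and Pinsker [1984], Cavalier and Tsybakov [2002]), blockwise scale mixtures (Gao and Zhou [2016]) and beta mixing laws (Strawderman [1971], Armagan, Dunson and Clyde [2011]).

Section 2 fixes the setting, Section 3 states the lower bounds, and Section 4 gives the matching priors. All proofs are in the appendix.

## 2 Model assumptions and benchmarks

Put $\Lambda_j:=\lambda_j^{-2}$, $\Lambda_{(m)}:=\max_{j\le m}\Lambda_j$ and $\Sigma_m:=\sum_{j\le m}\Lambda_j$. The following condition is in force throughout. It includes the direct model and implies $\Lambda_{(m)}=o(\Sigma_m)$.

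**Assumption A.** *All $\lambda_j$ are positive, and $j^{-2a}\Lambda_j$ has a finite positive limit for some $a\ge0$.*

A prior is a Borel probability measure $P_\vartheta$ on $\ell_2$. A *prior family* consists of one prior for each $\varepsilon$. In the standardised variables

$$Z_j:=Y_j/\sqrt\varepsilon,\qquad h_j:=\lambda_j\theta^\circ_j/\sqrt\varepsilon,\qquad \eta_j:=\lambda_j\vartheta_j/\sqrt\varepsilon,$$

the posterior $P_{\vartheta|Y}$ has $P_\vartheta$-density proportional to $e^H$, where $H:=\sum_j(Z_j\eta_j-\eta_j^2/2)$. Write

$$\pi_\varepsilon(\theta^\circ,R):=\mathbb E_{\theta^\circ}P_{\vartheta|Y}\big(\|\vartheta-\theta^\circ\|^2>R\big).$$

The posterior *concentrates within $R_\varepsilon$ at $\theta^\circ$* if $\pi_\varepsilon(\theta^\circ,R_\varepsilon)\to0$ as $\varepsilon\to0$. It does so *uniformly on $\Theta$* if the convergence is uniform in $\theta^\circ\in\Theta$.

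With $\mathfrak b_m:=\sum_{j>m}(\theta^\circ_j)^2$, the oracle rate of Johannes et al. for prior mean zero is

$$\Phi^\circ_\varepsilon:=\min_{m\ge1}\,[\mathfrak b_m\vee\varepsilon\Sigma_m].$$

A finer benchmark optimises the prior variances as well. Let $w$ be a finitely supported sequence in $[0,1]$. Under the centred Gaussian sieve prior with variances $\varepsilon\Lambda_jw_j/(1-w_j)$, taken flat where $w_j=1$, a posterior draw has mean squared error

$$\mathcal R_\varepsilon(w,\theta^\circ):=\sum_j\big\{(1-w_j)^2(\theta^\circ_j)^2+\varepsilon\Lambda_j(w_j^2+w_j)\big\}.$$

Let $\Psi^\circ_\varepsilon=\Psi^\circ_\varepsilon(\theta^\circ)$ be its infimum over non-increasing $w$. Taking $w_j=\mathbb 1_{\{j\le m\}}$ shows that $\Psi^\circ_\varepsilon\le3\Phi^\circ_\varepsilon$.

An *ellipsoid* is a set $\Theta^r_{\mathfrak a}:=\{\theta:\sum_j\theta_j^2/\mathfrak a_j\le r\}$, where $r>0$ and $\mathfrak a$ is a positive non-increasing null sequence with $\mathfrak a_1=1$. Define

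$$\Psi^\star_\varepsilon:=\inf_{\kappa>0}\Big\{r\kappa+\varepsilon\sum_j\Lambda_j\big(w_j(\kappa)^2+w_j(\kappa)\big)\Big\},\qquad w_j(\kappa):=\big(1-\sqrt{\kappa/\mathfrak a_j}\big)_+ . \tag{2.1}$$

This is Pinsker's expression with an extra term $w_j(\kappa)$ for the posterior spread. Since $(1-w_j(\kappa))^2\le\kappa/\mathfrak a_j$, we have $\Psi^\circ_\varepsilon\le\Psi^\star_\varepsilon$ on $\Theta^r_{\mathfrak a}$. The sum in (2.1) diverges as $\kappa\to0$, so $\Psi^\star_\varepsilon/\varepsilon\to\infty$.

Finally, set $\ell(t,w):=(1-w)^2t+w^2+w$ and

$$\psi(t):=\begin{cases}t,&0\le t\le\frac12,\\[2pt] 2-\dfrac{9}{4(1+t)},&t\ge\frac12,\end{cases}\qquad\quad \phi(t):=\begin{cases}t,&0\le t\le1,\\[2pt] 2-\dfrac{2}{1+t},&t\ge1.\end{cases}$$

Then $\psi(t)=\min_{w\ge0}\ell(t,w)$, with minimiser $w=(t-\frac12)_+/(1+t)$. In particular $\psi$ is concave. Moreover,

$$\tfrac12(t\wedge1)\le\psi(t)\le\phi(t)\le\min\{t,\,2,\,\tfrac87\psi(t)\}. \tag{2.2}$$

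For the last bound, note that $8\psi-7\phi$ is concave on $[0,1]$, vanishes at $0$ and $1$, and equals $2(t-1)/(1+t)$ for $t\ge1$.

Because $\Psi^\circ_\varepsilon\ge\varepsilon\sum_j\Lambda_j\psi(h_j^2)$, both $\Psi^\circ_\varepsilon/\varepsilon$ and $\Phi^\circ_\varepsilon/\varepsilon$ diverge when $\theta^\circ$ has infinite support.

## 3 Lower bounds for the concentration radius

### 3.1 Arbitrary prior families

We first record what cannot be achieved even with knowledge of $\varepsilon$. A subset of $\ell_2$ is *residual* if it contains a countable intersection of dense open sets. The sequences with infinite support form such a set, so every residual set contains some of them.

**Proposition 3.1 (Benchmarks).** *Under Assumption A, every prior family has the following properties.*

*(i) If $c<1$, there is no ellipsoid on which the posterior concentrates uniformly within $c\Psi^\star_\varepsilon$.*

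*(ii) For all $\theta^\circ$ in a residual set and all $K<3$, the posterior does not concentrate within $K\Phi^\circ_\varepsilon$ at $\theta^\circ$.*

### 3.2 Adaptation with a fixed prior

The next bound is non-asymptotic. It says that in every sufficiently long range of noise levels there is one at which, for some signal no larger than about the noise, the posterior has error about $m\varepsilon$ or more.

**Proposition 3.2.** *Let $\lambda\equiv1$ and $0<\delta<1$. There are $\beta>0$ and $m_0$, depending only on $\delta$, with the following property. For every fixed prior, every $m\ge m_0$ and every $\varepsilon_0\in(0,1)$, there exist $\varepsilon\in[e^{-19/\delta}\varepsilon_0,\varepsilon_0]$ and $\theta^\circ$ supported in $\{1,\dots,m\}$ such that*

$$\|\theta^\circ\|^2\le(1+\delta)m\varepsilon\qquad\text{and}\qquad\pi_\varepsilon\big(\theta^\circ,(1-\delta)m\varepsilon\big)>\beta .$$

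**Theorem 3.3 (Oracle and minimax lower bound).** *Let $\lambda\equiv1$ and consider any fixed prior.*

*(i) For all $\theta^\circ$ in a residual set and all $c<8/7$, the posterior does not concentrate within $c\Psi^\circ_\varepsilon$ at $\theta^\circ$.*

*(ii) For every $c<8/7$ there is an ellipsoid on which the posterior does not concentrate uniformly within $c\Psi^\star_\varepsilon$.*

### 3.3 A known Sobolev ellipsoid

The ellipsoid in Theorem 3.3 (ii) is chosen after the prior. Some loss remains if the order is reversed and the ellipsoid is a classical one.

**Theorem 3.4 (Known smoothness and radius).** *Let $\lambda\equiv1$ and $\mathfrak a_j=j^{-2p}$ with $p>0$. There is $\gamma>0$, depending only on $p$, such that for every $r>0$ and every fixed prior,*

$$\limsup_{\varepsilon\to0}\ \sup_{\theta^\circ\in\Theta^r_{\mathfrak a}}\mathbb E_{\theta^\circ}P_{\vartheta|Y}\big(\|\vartheta-\theta^\circ\|^2>(1+\gamma)\Psi^\star_\varepsilon\big)>0 .$$

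*The prior may depend on $p$ and $r$.*

## 4 Adaptive Bayesian approach

Divide $\mathbb N$ into consecutive blocks $I_k$ of sizes $d_k:=k+5$. Given independent random scales $\varsigma_k$, let the $\vartheta_j$ be independent, with $\vartheta_j\sim\mathcal N(0,\Lambda_j\varsigma_k)$ for $j\in I_k$. We consider two laws for the scales:

$$\textbf{[F]}\qquad\frac{\varsigma_k}{1+\varsigma_k}\sim\mathrm{Beta}(\alpha_k,1),\qquad\alpha_k:=(2/e)^{d_k/2};$$

$$\textbf{[N]}\qquad\frac{\varsigma_k}{\varepsilon+\varsigma_k}\sim\mathrm{Beta}(\alpha_k,1+d_k/4),\qquad\alpha_k:=e^{-\sqrt{d_k}}.$$

The prior [F] is fixed, while [N] depends on the noise level. Each beta variable has mean at most $\alpha_k$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $\varsigma_k\le2\sqrt{\alpha_k}$ for all large $k$. Hence both priors live on $\ell_2$.

Let $f:=\phi$ under [F] and $f:=\psi$ under [N], and define

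$$R_\varepsilon(\theta^\circ):=\sum_kd_kv_kf(\bar t_k),\qquad v_k:=\varepsilon\max_{j\in I_k}\Lambda_j,\qquad \bar t_k:=\frac1{d_k}\sum_{j\in I_k}h_j^2 .$$

**Theorem 4.1 (Exact posterior concentration).** *Under Assumption A, consider [F] or [N]. For every $\delta>0$ there is $C_\delta=C_\delta(\lambda)<\infty$ such that, for all $\theta^\circ\in\ell_2$ and $0<\varepsilon<1$,*

$$\mathbb E_{\theta^\circ}\int\Big|\|\vartheta-\theta^\circ\|^2-R_\varepsilon(\theta^\circ)\Big|\,dP_{\vartheta|Y}\le\delta R_\varepsilon(\theta^\circ)+C_\delta\,\varepsilon .$$

If $\theta^\circ$ has infinite support, then $R_\varepsilon(\theta^\circ)/\varepsilon\to\infty$. Thus $R_\varepsilon(\theta^\circ)$ is an exact concentration rate in the two-sided sense of Johannes et al., with every constant $K>1$. It may be of smaller order than $\Phi^\circ_\varepsilon$.

**Theorem 4.2 (Oracle and minimax upper bound).** *Under Assumption A, let $c>8/7$ for [F] and $c>1$ for [N], and let $K>3$. The posterior concentrates*

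*(i) within $c\Psi^\circ_\varepsilon$ and within $K\Phi^\circ_\varepsilon$ at every $\theta^\circ$ with infinite support;*

*(ii) within $c\Psi^\star_\varepsilon$ uniformly on every ellipsoid.*

Together with Section 3, this proves every entry of the table.

## 5 Conclusions and perspectives

The family [N] adapts to all ellipsoids at no asymptotic cost. In the direct model, $8/7$ is therefore exactly the cost of requiring an adaptive prior to be fixed.

Two questions are left open. We have not determined the best constant for fixed priors on a given Sobolev ellipsoid. We also do not know whether Theorems 3.3 and 3.4 hold for $a>0$. In that case the loss and the likelihood weight the coordinates differently, and our proofs use that these weights agree.

## A Appendix: Proofs of Section 3

Let $t$ be a finitely supported non-negative sequence. The *test law* with profile $t$ makes the $\theta^\circ_j$ independent $\mathcal N(0,\varepsilon\Lambda_jt_j)$. It is unrelated to the prior. In this appendix, $\mathbb P$ and $\mathbb E$ refer to drawing $\theta^\circ$ from the test law, then $Y$ from (1.1), then $\vartheta$ from the posterior. The $Z_j$ are then independent $\mathcal N(0,1+t_j)$.

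For a prior with bounded support, define

$$\omega_j:=\mathbb E\operatorname{Var}(\eta_j|Y),\qquad e_j:=\mathbb E\big(\mathbb E[\eta_j|Y]-\omega_jZ_j\big)^2,\qquad F(\varepsilon,t):=\mathbb E\log\int e^H\,dP_\vartheta .$$

A dot denotes differentiation in $\tau:=\log(1/\varepsilon)$.

**Lemma A.1.** *For a fixed prior with bounded support,*

$$\mathbb EZ_j\eta_j=(1+t_j)\omega_j,\qquad\mathbb E\eta_j^2=(1+t_j)\omega_j^2+\omega_j+e_j,\qquad\mathbb E(\eta_j-h_j)^2=\ell(t_j,\omega_j)+e_j. \tag{A.1}$$

*The function $F$ is non-decreasing in each $t_j$. Along a smooth path of profiles supported in a common finite set,*

$$2\dot F=\sum_j\big\{(t_j+\dot t_j)\omega_j-(1+t_j)\omega_j^2-e_j\big\}. \tag{A.2}$$

*Moreover,*

$$-\int\|\eta\|^2dP_\vartheta\le2F\le\sum_jt_j. \tag{A.3}$$

*Proof.* For $\vartheta$ in the support, $H$ and its derivatives in $\tau$ and $t_j$ are Gaussian with locally uniformly bounded means and variances. By Jensen's inequality, $\int e^HdP_\vartheta$ has all positive and negative moments. Hölder's inequality then justifies the differentiations and termwise integrations below.

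We have $\partial\,\mathbb E[\eta_j|Y]/\partial Z_j=\operatorname{Var}(\eta_j|Y)$, so Gaussian integration by parts gives the first identity in (A.1). That identity makes $\mathbb E[\eta_j|Y]-\omega_jZ_j$ orthogonal to $Z_j$, which gives the second. Given $Y$, the variables $h_j$ and $\eta_j$ are independent, and $\mathbb E[h_j|Y]=t_jZ_j/(1+t_j)$. Hence $\mathbb Eh_j\eta_j=t_j\omega_j$, and the third identity follows.

Write $Z_j=\sqrt{1+t_j}\,g_j$ with $g_j$ standard normal, and $\eta_j=e^{\tau/2}\lambda_j\vartheta_j$. Then

$$2\,\partial F/\partial t_j=\mathbb EZ_j\eta_j/(1+t_j)=\omega_j\ge0,\qquad 2\,\partial F/\partial\tau=\sum_j\mathbb E(Z_j\eta_j-\eta_j^2).$$

With (A.1) this yields (A.2).

The lower bound in (A.3) is Jensen's inequality. For the upper bound, $\int e^HdP_\vartheta$ is a probability density with respect to the law of pure noise. Given $\theta^\circ$, its expected logarithm is at most that of the true density, which is $\|h\|^2/2$. ∎

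The next lemma converts concentration into a moment bound.

**Lemma A.2.** *Consider any prior and test law. Let $R\le A$ and $\mathbb E\|\theta^\circ\|^2\le A$, and put*

$$\beta_*:=\mathbb P\big(\|\vartheta-\theta^\circ\|^2>R\ \text{ or }\ \|\theta^\circ\|^2>A\big).$$

*If $\beta_*<1$, then $B:=\{\theta:\|\theta\|^2\le4A\}$ has positive prior mass, and a posterior draw $\vartheta^B$ under the prior conditioned on $B$ satisfies*

$$\mathbb E\|\vartheta^B-\theta^\circ\|^2\le R+12A\sqrt{\beta_*}. \tag{A.4}$$

*In all cases,*

$$\varepsilon\sum_j\Lambda_j\psi(t_j)\le R+12A\sqrt{\beta_*}. \tag{A.5}$$

*Proof.* Outside the event defining $\beta_*$ we have $\vartheta\in B$, so $B$ has positive prior mass if $\beta_*<1$. Obtain $\vartheta^B$ by keeping $\vartheta$ when it lies in $B$, and otherwise redrawing from the posterior conditioned on $B$. On the exceptional event the loss is at most $8A+2\|\theta^\circ\|^2$. Since $\mathbb E\|\theta^\circ\|^4\le3A^2$, the Cauchy-Schwarz inequality gives (A.4).

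By (A.1), the left side of (A.4) is at least $\varepsilon\sum_j\Lambda_j\psi(t_j)$. If $\beta_*=1$, then (A.5) follows from $\psi(t)\le t$. ∎

**Lemma A.3.** *Consider a prior family and radii $B_\varepsilon(\theta)$ that are upper semicontinuous in $\theta$. Suppose there is $\beta>0$ such that, for every finitely supported $\theta^*$, there are arbitrarily small $\varepsilon$ and points $\theta$ arbitrarily close to $\theta^*$ with $\pi_\varepsilon(\theta,B_\varepsilon(\theta))>\beta$. Then $\limsup_{\varepsilon\to0}\pi_\varepsilon(\theta,B_\varepsilon(\theta))\ge\beta$ on a residual set.*

*Proof.* The law of $Y$ is continuous in $\theta$ for total variation. With Fatou's lemma, this makes $\theta\mapsto\pi_\varepsilon(\theta,B_\varepsilon(\theta))$ lower semicontinuous. The sets $\bigcup_{\varepsilon<1/n}\{\theta:\pi_\varepsilon(\theta,B_\varepsilon(\theta))>\beta\}$ are therefore open, and they are dense by hypothesis. Take their intersection over $n$. ∎

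Both $\Phi^\circ_\varepsilon$ and $\Psi^\circ_\varepsilon$ are upper semicontinuous, being infima of continuous functions. We also use that translating the prior and the parameter by $\theta^*$ leaves $\pi_\varepsilon$ unchanged.

**Proof of Proposition 3.1.** (i) For $\kappa\in(0,1]$ put $t_j:=\frac32\sqrt{\mathfrak a_j/\kappa}-1$ if $\mathfrak a_j>\kappa$ and $t_j:=0$ if $\mathfrak a_j<\kappa$. If $\mathfrak a_j=\kappa$, allow any $t_j\in[0,\frac12]$. As $\kappa$ decreases, $\varepsilon\sum_j\Lambda_jt_j/\mathfrak a_j$ increases from $0$ to $\infty$, and the free values fill its jumps. We can therefore make this sum equal to $r$. Filling the free values in order, we find $m$ such that $t_j\ge\frac12$ for $j<m$ and $t_j=0$ for $j>m$.

For every $j$ we have $\psi(t_j)=\kappa t_j/\mathfrak a_j+w_j(\kappa)^2+w_j(\kappa)$. Hence

$$\Psi:=\varepsilon\sum_j\Lambda_j\psi(t_j)\ge\Psi^\star_\varepsilon,\qquad\tfrac12\varepsilon\Sigma_{m-1}\le\Psi\le2\varepsilon\Sigma_m .$$

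As $\varepsilon\to0$, it follows that $m\to\infty$ and $\varepsilon\Lambda_{(m)}=o(\Psi)$. Choose $k_\varepsilon\to\infty$ with $k_\varepsilon\varepsilon\Lambda_{(m)}=o(\Psi)$.

Fix $T\ge1$ and $\delta\in(0,1)$. Set $t_j':=0$ at the indices where $\varepsilon\Lambda_jt_j/\mathfrak a_j>r/k_\varepsilon$, of which there are at most $k_\varepsilon$. Elsewhere set $t'_j:=(1-\delta)(t_j\wedge T)$. Concavity and $\psi\le2$ give

$$\varepsilon\sum_j\Lambda_j\psi(t'_j)\ge\big\{(1-\delta)\psi(T)/2-o(1)\big\}\Psi .$$

Under the test law with profile $t'$, the sum $\sum_j(\theta_j^\circ)^2/\mathfrak a_j$ has mean at most $(1-\delta)r$ and variance at most $2r^2/k_\varepsilon$. For small $\varepsilon$, $\|\theta^\circ\|^2$ has mean at most $3T\Psi$ and variance $o(\Psi^2)$.

Suppose the posterior concentrates uniformly within $c\Psi^\star_\varepsilon$. Then $\beta_*\to0$ in Lemma A.2 with $R=c\Psi$ and $A=4T\Psi$, so (A.5) gives $c\ge(1-\delta)\psi(T)/2$. Letting $\delta\to0$ and $T\to\infty$ contradicts $c<1$.

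(ii) It suffices to treat one $K<3$, since countable intersections of residual sets are residual. Choose $T,\delta>0$ with $K(1+\delta)+2\delta\le\psi(T)+1$. Fix a finitely supported $\theta^*$, and let $m$ be large and beyond its support. Choose $m'$ with $\Sigma_{m'}\sim3\Sigma_m$. Use the profile $t_j=T$ for $j\le m$, $t_j=\frac12$ for $m<j\le m'$, and $t_j=0$ otherwise. Then $\sum_j\Lambda_j\psi(t_j)\sim(\psi(T)+1)\Sigma_m$.

Apply (A.5) to the prior translated by $-\theta^*$, with $R=K(1+\delta)\varepsilon\Sigma_m$ and $A=(T+3)\varepsilon\Sigma_m$. For large $m$ and all $\varepsilon$, it gives

$$\beta_*\ge2\beta:=\{\delta/(12(T+3))\}^2 .$$

By Chebyshev's inequality, the event $\{\mathfrak b_m\le(1+\delta)\varepsilon\Sigma_m,\ \|\theta^\circ\|^2\le A\}$ has probability above $1-\beta$ for large $m$, whatever $\varepsilon$ is. Some $\theta^\circ$ in this event therefore satisfies $\pi_\varepsilon(\theta^*+\theta^\circ,R)>\beta$ for the original prior. Moreover $K\Phi^\circ_\varepsilon(\theta^*+\theta^\circ)\le R$. Keep $m$ fixed, let $\varepsilon\to0$, and apply Lemma A.3. ∎

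**Proof of Proposition 3.2.** Put $N:=19/\delta$. Define $\beta$ by $24e^N\sqrt{2\beta}=\delta/2$, and let $m_0:=2/(\delta^2\beta)$. Suppose the assertion fails for some prior, $m$ and $\varepsilon_0$.

For every $\varepsilon\in[e^{-N}\varepsilon_0,\varepsilon_0]$ use the profile $t_j=\mathbb 1_{\{j\le m\}}$, with $R=(1-\delta)m\varepsilon$ and $A=2m\varepsilon_0$. Chebyshev's inequality gives $\beta_*\le\beta+2/(\delta^2m)\le2\beta$. The ball $B$ of Lemma A.2 does not depend on $\varepsilon$. Conditioning on it therefore produces a single prior with bounded support, for which (A.4) gives

$$\mathbb E\|\eta-h\|^2\le(1-\delta/2)m$$

throughout the range. For this prior, adding (A.2) to the last identity in (A.1), summed over $j$, gives

$$2\dot F+\mathbb E\|\eta-h\|^2=\sum_j\{t_j+(1-t_j)\omega_j\}\ge m .$$

Hence $2F$ increases by at least $N\delta m/2=9.5m$ over the range. By (A.3), it starts at or above $-4A/\varepsilon_0=-8m$ and never exceeds $m$. This is a contradiction. ∎

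**Proof of Theorem 3.3.** Fix $c<8/7$ and choose $\delta\in(0,1)$ with $\frac78c(1+\delta)\le1-\delta$. If $m\ge7k/\delta$, then

$$c\,\Big\{\tfrac9{16}(1+\delta)m\varepsilon+\tfrac5{16}m\varepsilon+2k\varepsilon\Big\}\le(1-\delta)m\varepsilon. \tag{A.6}$$

(i) Let $\theta^*$ be supported in $\{1,\dots,k\}$, and fix $m\ge m_0\vee7k/\delta$. Apply Proposition 3.2 to the prior translated by $-\theta^*$. It gives arbitrarily small $\varepsilon$ and corresponding $\theta'$, supported in $\{1,\dots,m\}$, with $\|\theta'\|^2\le(1+\delta)m\varepsilon$ and $\pi_\varepsilon(\theta^*+\theta',(1-\delta)m\varepsilon)>\beta$.

Take $w_j=1$ for $j\le k$, $w_j=\frac14$ for $k<j\le m$, and $w_j=0$ otherwise. This bounds $\Psi^\circ_\varepsilon(\theta^*+\theta')$ by the expression in braces in (A.6). Apply Lemma A.3 and intersect over a sequence $c\uparrow8/7$.

(ii) Start with $n_0=1$ and $A_0=1$. Given $n_{i-1}$ and $A_{i-1}$, choose an integer $n_i\ge m_0\vee7n_{i-1}/\delta$. Proposition 3.2 with $m=n_i$ provides $\varepsilon_i$ and $\theta^{(i)}$, where $\varepsilon_i$ can be taken so small that

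$$A_i:=(1+\delta)n_i\varepsilon_i\le A_{i-1}/2 .$$

Put $r=1$, $\mathfrak a_1=1$ and $\mathfrak a_j=A_i$ for $n_{i-1}<j\le n_i$. Then $\theta^{(i)}\in\Theta^r_{\mathfrak a}$.

In (2.1) take $\kappa=\frac9{16}A_i$. Then $w_j(\kappa)=\frac14$ for $n_{i-1}<j\le n_i$, and $w_j(\kappa)=0$ for $j>n_i$. By (A.6), $c\Psi^\star_{\varepsilon_i}\le(1-\delta)n_i\varepsilon_i$. Thus $\pi_{\varepsilon_i}(\theta^{(i)},c\Psi^\star_{\varepsilon_i})>\beta$ for all $i$, while $\varepsilon_i\to0$. ∎

**Proof of Theorem 3.4.** Let $\delta\in(0,1)$ be a small number, to be chosen in terms of $p$. Put $\gamma:=\delta^{p+1}$ and $T:=\frac32\delta^{-p}$. Suppose the posterior of a fixed prior concentrates uniformly within $(1+\gamma)\Psi^\star_\varepsilon$.

*Step 1: a nearly least favourable path.* Define the real number $m=m(\varepsilon)$ by

$$\varepsilon m^{2p+1}\int_0^1\big(\tfrac32x^p-x^{2p}\big)dx=r .$$

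Then $\dot m=m/(2p+1)$. Taking $\kappa=m^{-2p}$ in (2.1) gives

$$\Psi^\star_\varepsilon\le\varepsilon m\Big\{\int_0^1\big(2-\tfrac32x^p\big)dx+o(1)\Big\}. \tag{A.7}$$

For $j\le m$ put

$$w_j:=1-\big(\delta\vee(j/m)\big)^p,\qquad 1+t_j:=\frac{3}{2(1-w_j)},$$

and put $t_j:=0$ for $j>m$. For $j\le m$ we have

$$\tfrac32\le1+t_j\le T,\qquad(1+t_j)w_j=t_j-\tfrac12,\qquad\psi(t_j)=2-\tfrac32\big(\delta\vee(j/m)\big)^p .$$

Because of the truncation at $\delta$, the mean of $\sum_jj^{2p}(\theta^\circ_j)^2$ under this test law tends to a limit smaller than $r$. Its variance is $O(1/m)$. Hence $\theta^\circ\in\Theta^r_{\mathfrak a}$ with probability tending to one.

*Step 2: localisation.* Let $m$ range over $[\gamma M,M]$, where $M\to\infty$ with $\delta$ fixed. Let $\varepsilon_1$ be the noise level at $m=\gamma M$. Apply Lemma A.2 with $R=(1+\gamma)\Psi^\star_\varepsilon$ and $A=3T\gamma M\varepsilon_1$. Its conditions hold for large $M$, since $m\varepsilon$ decreases in $m$. Uniformly over the range, $\beta_*\to0$ and $A=O(m\varepsilon)$.

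From now on we use the prior conditioned on $B$, which is the same throughout the range. Put $y_j:=\omega_j-w_j$ for $j\le m$. By (A.1),

$$\Delta:=\mathbb E\|\eta-h\|^2-\sum_j\psi(t_j)=\sum_{j\le m}(1+t_j)y_j^2+\sum_{j>m}(\omega_j^2+\omega_j)+\sum_je_j .$$

By (A.4) and (A.7), for large $M$ and throughout the range,

$$\Delta\le\big(2\gamma+\tfrac32\delta^{p+1}+o(1)\big)m\le4\gamma m. \tag{A.8}$$

*Step 3: growth of the marginal likelihood.* Define

$$W(t):=t-\tfrac12-\tfrac32\log\big(\tfrac23(1+t)\big),\qquad D:=2F-\sum_{j\le m}W(t_j).$$

Then $W(\frac12)=0$ and $W'(t_j)=w_j$. When $m$ reaches an integer $j$, the value $t_j$ jumps from $0$ to $\frac12$. By Lemma A.1, $D$ does not decrease at such a jump.

Between jumps the path is piecewise smooth, and $\dot t_j$ equals $0$ or $p(1+t_j)/(2p+1)$. In both cases $|\dot t_j-t_j+1|\le1+t_j$. For $j\le m$,

$$(t_j+\dot t_j)\omega_j-(1+t_j)\omega_j^2=w_j\big(\dot t_j+\tfrac12\big)+y_j(\dot t_j-t_j+1)-(1+t_j)y_j^2 .$$

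Now (A.2), the Cauchy-Schwarz inequality and (A.8) give, for large $M$,

$$\dot D\ge\tfrac12\sum_{j\le m}w_j-\sqrt{Tm\Delta}-\Delta\ge m\Big\{\frac p{2(p+1)}-8\sqrt\delta\Big\}.$$

At $m=\gamma M$, (A.3) and $W(t)\le t$ give $D\ge-13T\gamma M\ge-20\delta M$. Since $m\,d\tau=(2p+1)\,dm$, integration shows that at $m=M$,

$$\frac DM\ge(2p+1)(1-\gamma)\Big\{\frac p{2(p+1)}-8\sqrt\delta\Big\}-20\delta. \tag{A.9}$$

*Step 4: an upper bound at $m=M$.* Let $\mathsf n_v$ be the $\mathcal N(0,v)$ density, and put

$$c_j:=\frac{1+t_j}{t_j+1/2},\qquad\rho:=\prod_{j\le M}\frac{\mathsf n_{c_j}(Z_j-c_j\eta_j)}{\mathsf n_{1+t_j}(Z_j)} .$$

For each fixed $\eta$, the mean of $\rho$ over $Z$ is one. By Bayes' formula, $\mathbb E\big[\rho\,e^{-H}\int e^HdP_\vartheta\big]=1$. Jensen's inequality yields $F\le\mathbb EH-\mathbb E\log\rho$.

Consider the contribution of each coordinate to $2(\mathbb EH-\mathbb E\log\rho)$. By (A.1), a coordinate $j>M$ contributes at most $\omega_j$. For $j\le M$ the terms in $\mathbb EZ_j\eta_j$ cancel, which leaves

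$$\frac{\mathbb E\eta_j^2}{2t_j+1}+t_j-\tfrac12-\log\big(t_j+\tfrac12\big),\qquad\text{where}\quad\mathbb E\eta_j^2=w_j\big(t_j+\tfrac12\big)+2t_jy_j+(1+t_j)y_j^2+e_j .$$

Use $t_j+\frac12=(1+w_j/2)/(1-w_j)$ and $W(t_j)=t_j-\frac12+\frac32\log(1-w_j)$. This gives

$$D\le\sum_{j\le M}\Big\{\frac{w_j}2-\log\Big(1+\frac{w_j}2\Big)-\frac12\log(1-w_j)\Big\}+\sqrt{M\Delta}+\Delta .$$

The $j$th summand is at most the value at $x=j/M$ of the decreasing function $(1-x^p)^2/8-(p/2)\log x$. Comparing with the integral over $(0,1)$ and using (A.8),

$$\frac DM\le\frac p2+\frac{p^2}{4(p+1)(2p+1)}+2\sqrt\gamma+4\gamma. \tag{A.10}$$

As $\delta\to0$, the right side of (A.9) tends to $\frac p2+\frac{p^2}{2(p+1)}$. This exceeds the limit of the right side of (A.10). The two bounds are therefore incompatible for some $\delta$ depending only on $p$. ∎

## B Appendix: Proofs of Section 4

The posterior factorises over the blocks. Consider one block, of size $d\ge6$, and drop its index. Thus $Z=h+\xi\in\mathbb R^d$. Put $t:=\|h\|^2/d$ and $q:=\|Z\|^2/d$. The constants $c,C>0$ below do not depend on $d$, $h$, $Z$ or $\varepsilon$.

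**Lemma B.1.** *Under [F] or [N] there is a sequence of finite numbers $\delta_d\to0$ such that, for all $h$ and $\varepsilon$, a posterior draw satisfies*

$$\mathbb E\,\big|\|\eta-h\|^2-df(t)\big|\le\delta_d\,d\,(t\wedge1)+Ce^{-c\sqrt d}.$$

*The expectation is over the data and the draw.*

*Proof. Step 1: the posterior of the shrinkage factor.* Let $S:=\varepsilon/(\varepsilon+\varsigma)$. Its posterior is proportional to

$$\nu(ds):=\alpha(1-s)^{\alpha-1}g(s)\,e^{dG(s)/2}\,ds,\qquad G(s):=b\log s+q(1-s),\qquad0<s<1 .$$

Under [F], $b=1$ and $g(s)=(\varepsilon+(1-\varepsilon)s)^{-1-\alpha}$. Under [N], $b=\frac32$ and $g\equiv1$. In both cases $g(1)=1$, $g$ is non-increasing, and $s^2g(s)$ is non-decreasing.

Let $J(u):=u-1-\log u$. The function $G$ is maximal at $\hat s:=1\wedge(b/q)$, with value $G^*(q)=bJ(1\vee(q/b))$, and

$$G(s)\le G^*(q)-J(s/\hat s).$$

Put $q_0:=2$ under [F] and $q_0:=\frac32$ under [N]. Then $-(2/d)\log\alpha\to G^*(q_0)$. Write

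$$U:=S/\hat s,\qquad E:=(1-1/d,1),\qquad N:=\alpha\,\hat s\,g(\hat s)\,e^{dG^*(q)/2}.$$

Integration over $E$, where we use that $\alpha\log d$ is bounded, and over $[\hat s(1-1/d),\hat s]$ gives

$$c\le\nu(E)\le Ce^{q/2},\qquad\nu((0,1))\ge cN/d. \tag{B.1}$$

We draw three consequences, for any fixed $\chi>0$.

(a) Suppose $q\le q_0-\chi$. Since $g(s)e^{2G(s)}\le e^{2q}$, we have $\int(1-s)\,\nu(ds)\le C\alpha e^{dG^*(q)/2}$. Under [N], $G^*(q)=0$. Under [F], $G^*(q)$ is bounded away from $G^*(2)=-(2/d)\log\alpha$. Hence $\mathbb E[1-S|Z]\le Ce^{-c_\chi\sqrt d}$ for some $c_\chi>0$.

(b) Outside $E$ we have $(1-s)^{\alpha-1}\le d$. On $\{S\notin E\}$, the posterior density of $U$ is therefore at most $Cd^2(1\vee u^{-2})e^{-dJ(u)/2}$. Consequently $\mathbb E[(U-1)^4\mathbb 1_{\{S\notin E\}}|Z]$ is bounded for $d\ge6$ and tends to zero uniformly as $d\to\infty$.

(c) Suppose $q\ge q_0+\chi$. The function $q^5e^{q/2-G^*(q)}$ is bounded, so (B.1) gives

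$$q^4\,\mathbb P(S\in E|Z)\le Cd\,\alpha^{-1}q^5e^{q/2-dG^*(q)/2}\le Cd\,\alpha^{-1}e^{-(d/2-1)G^*(q_0+\chi)} .$$

The right side tends to zero because $G^*(q_0+\chi)>G^*(q_0)$.

Since $U\le1\vee q$, (b) and (c) imply $\mathbb E[U^4|Z]\le C$. Also $S(1\vee q)\le bU$ and $t\le2q+2\|\xi\|^2/d$. It follows that

$$\mathbb E[S^4t^2]\le C. \tag{B.2}$$

*Step 2: the loss.* A posterior draw satisfies

$$\eta-h=-Sh+(1-S)\xi+\sqrt{1-S}\,\zeta,$$

where $\zeta$ is standard normal in $\mathbb R^d$ and independent of $(S,\xi)$. Expand the square. The variables $\|\xi\|^2-d$, $\|\zeta\|^2-d$ and $\langle\xi,\zeta\rangle$ have second moments at most $2d$, while $\langle h,\xi\rangle$ and $\langle h,\zeta\rangle$ have second moment $dt$. The Cauchy-Schwarz inequality gives

$$\mathbb E\,\big|\|\eta-h\|^2-d\,\ell(t,1-S)\big|\le C\big\{d\,\mathbb E[(1-S)(1+S^2t)]\big\}^{1/2}. \tag{B.3}$$

Let $t\le\frac14$. A Chernoff bound gives $\mathbb P(q>1.4)\le e^{-cd}$, so (a) yields $\mathbb E(1-S)\le Ce^{-c\sqrt d}$. Here $f(t)=t$ and $|\ell(t,1-S)-t|\le2(1-S)$. The assertion follows from (B.3).

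Let $t>\frac14$. By (B.2), the right side of (B.3) is at most $C\sqrt d$, and $\ell(t,1-S)$ is bounded in $L^2$. It remains to show that $\ell(t,1-S)-f(t)\to0$ in probability along every sequence with $d\to\infty$ and $t\to t_\infty\in[\frac14,\infty]$. Along such a sequence $q/(1+t)\to1$ in probability. There are three cases.

- If $1+t_\infty<q_0$, then $S\to1$ by (a), and $\ell(t,0)=t=f(t)$ eventually.
- If $1+t_\infty>q_0$, then $S(1+t)/b\to1$ by (b) and (c). Moreover $\ell\big(t,1-\frac b{1+t}\big)=2-\frac{3b-b^2}{1+t}=f(t)$ eventually.
- If $1+t_\infty=q_0$, then by (b) the distance from $S$ to $\{1,b/q_0\}$ tends to zero. At both points, $\ell(t_\infty,1-s)=f(t_\infty)$. ∎

**Proof of Theorem 4.1.** By Assumption A there are $\gamma_k\to0$ with $(1-\gamma_k)v_k\le\varepsilon\Lambda_j\le v_k$ for $j\in I_k$. Lemma B.1 and (2.2) give

$$\mathbb E\,\Big|\sum_{j\in I_k}(\vartheta_j-\theta^\circ_j)^2-d_kv_kf(\bar t_k)\Big|\le(\gamma_k+2\delta_{d_k})\,d_kv_kf(\bar t_k)+Cv_ke^{-c\sqrt{d_k}} .$$

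The last terms sum to $O(\varepsilon)$, since $v_k/\varepsilon$ grows at most polynomially. We have $\gamma_k+2\delta_{d_k}\le\delta$ for all but finitely many $k$. The remaining blocks contribute $O(\varepsilon)$ because $f\le2$. ∎

**Proof of Theorem 4.2.** Let $w$ be non-increasing, and put $\bar w_k:=\max_{j\in I_k}w_j$. Then $1-\bar w_k\le1-w_j$ on $I_k$, and $\bar w_k\le w_j$ on $I_{k-1}$. Also $d_kv_k/(d_{k-1}v_{k-1})\to1$. For each $\delta>0$ there is therefore $k_0$, depending only on $\delta$ and $\lambda$, such that

$$\sum_{k>k_0}d_kv_k\,\ell(\bar t_k,\bar w_k)\le(1+\delta)\,\mathcal R_\varepsilon(w,\theta^\circ).$$

Let $c_0:=8/7$ under [F] and $c_0:=1$ under [N]. By (2.2), $f(t)\le c_0\ell(t,w)$ for all $w\in[0,1]$, and $f(t)\le\ell(t,w)$ for $w\in\{0,1\}$. Bounding $f$ by $2$ on the first $k_0$ blocks, we obtain

$$R_\varepsilon(\theta^\circ)\le(1+\delta)\min\{c_0\Psi^\circ_\varepsilon,\ 3\Phi^\circ_\varepsilon\}+C_\delta'\,\varepsilon .$$

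Let $B_\varepsilon$ be $c_0\Psi^\circ_\varepsilon$ or $3\Phi^\circ_\varepsilon$ in case (i), and $c_0\Psi^\star_\varepsilon$ in case (ii). In each case $B_\varepsilon/\varepsilon\to\infty$. For $\chi>\delta$, Theorem 4.1 and Markov's inequality give

$$\limsup_{\varepsilon\to0}\pi_\varepsilon\big(\theta^\circ,(1+\chi)B_\varepsilon\big)\le\frac{\delta(1+\delta)}{\chi-\delta}.$$

In case (ii) this holds with a supremum over $\Theta^r_{\mathfrak a}$ inside the limit. Letting $\delta\to0$ completes the proof. ∎
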